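\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Infinite-Horizon Policy-Gradient Estimation at the Parametric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GPOMDP algorithm of Baxter and Bartlett estimates the gradient of the average reward of a partially observable Markov decision process (POMDP) from one sample path, but it converges to a biased limit. Lengthening its eligibility trace removes the bias at the price of slower convergence. We avoid this price by learning a filter for the trace with one ridge regression. Under the original assumptions, and for every fixed discount factor $\beta\in[1/2,1)$, the new estimate converges with probability one to the \emph{exact} gradient, with mean squared error $O(1/T)$ after $T$ steps. It needs no access to the state and no rank, observability or eigenvalue condition. No filter chosen in advance attains this rate uniformly, even on two-state problems. We also find the minimax error up to absolute constants. For mixing time $\tau$ and \emph{Kemeny constant} $\kappa$ it is $(\tau/T)\min\{\kappa,\tau\log(eT/\tau)\}$, and the algorithm attains it when suitably tuned.
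\end{abstract}

\section{Introduction}

A controller that cannot see the state of its environment can still be improved by gradient ascent, provided the gradient of its long-run reward can be estimated from experience. The standard estimate correlates each reward with a weighted sum of the likelihood ratios of earlier actions, called an eligibility trace. A short trace misses delayed effects, and a long one accumulates noise.

Baxter and Bartlett (2001) analyzed the exponentially weighted trace. Their main theorem (Theorem~5) says that in a POMDP with finitely many states the resulting algorithm, GPOMDP, converges almost surely to a vector $\nabla_\beta\eta$ that depends on the discount factor $\beta$. This vector tends to the true gradient $\nabla\eta$ as $\beta\to1$, and their Theorem~3 bounds the discrepancy when the transition matrix has distinct eigenvalues. They also asked whether such estimators admit a theory of optimal filtering. This paper gives one, and uses it to remove the bias from their theorem. We first review the background. The results are summarized in Section~\ref{sec:us}.

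\subsection{A Brief History of the Bias--Variance Trade-off}

\subsubsection{Estimates that Use the State}

If visits to a recurrent state can be recognized, the trace can be cleared at each visit and no discounting is needed (Glynn, 1990; Marbach \& Tsitsiklis, 2001). Wang and Rhee (2026) obtain unbiased estimates by simulating coupled copies of the chain until they meet. Neither device is available when the state is hidden. One can instead learn the hidden model, but the guarantees for spectral methods require rank conditions (Azizzadenesheli, Lazaric, \& Anandkumar, 2016).

\subsubsection{Estimates with a Fixed Filter}

The discounted trace goes back to Kimura, Yamamura, and Kobayashi (1995). Bartlett and Baxter (2002) bounded its bias and its fluctuations in terms of mixing times. Weaver and Tao (2001) and Greensmith, Bartlett, and Baxter (2004) reduced its variance with baselines, and Aberdeen (2004) used other filters to encode prior knowledge of delays.

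Truncating the trace after $k$ terms makes the bias exponentially small in $k$, while the variance grows with $k$. See Johari, Peng, and Xing (2025) for hidden and nonstationary states, and Pavliotis, Spacek, Stoltz, and Vaes (2024) for the analogous Green--Kubo estimator. With centered rewards the variance is of order $k/T$, so the best $k$ gives mean squared error of order $(\log T)/T$. We know of no better rate under the assumptions of Baxter and Bartlett alone.

\subsubsection{Filters Chosen from the Data}

Our algorithm borrows two ideas from elsewhere. The first is that the limit of a linearly recurrent sequence is an affine combination of its terms, with weights that can be fitted from the sequence itself. This is polynomial extrapolation (Cabay \& Jackson, 1976), whose ridge-penalized form is due to Scieur, d'Aspremont, and Bach (2016). The second is that a fitted filter inherits the accuracy of an unknown good filter because convolutions commute. This is the basis of the adaptive denoising theory of Juditsky and Nemirovski (2009); see Ostrovskii (2024) for recent bounds, which are optimal up to logarithmic factors. Kemeny's constant (Kemeny \& Snell, 1960) has appeared before in reinforcement learning, in the policy improvement bounds of Zhang and Ross (2021).

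\subsection{Our Contribution}\label{sec:us}

The gradient can be written $\nabla\eta=\pi'\nabla P\,Zr$, where $Z$ is the deviation matrix of the hidden chain. Our results involve its norm $\tau=\|Z\|_\infty$, which is at most four times the usual mixing time, and its trace $\kappa=\tr Z$, which is Kemeny's constant.

\begin{enumerate}
\item Every chain with a unique stationary distribution has a filter of effective length $O(\kappa)$ with no bias at all (Theorem~\ref{thm:filter}). The chain may be periodic, nonreversible or nondiagonalizable.
\item An algorithm that learns its filter converges almost surely to $\nabla\eta$, with mean squared error $O(1/T)$, for \emph{all} admissible values of its two parameters (Theorem~\ref{thm:main}). This is our main result.
\item Learning is necessary. With weights chosen in advance, as in discounting, truncation and any fixed extrapolation of these, the worst-case error on two-state problems is at least of order $(\log T)/T$ (Proposition~\ref{prop:fixed}).
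\item For rewards and likelihood ratios bounded by one, the minimax mean squared error is of order
\[
\frac{\tau}{T}\,\min\Bigl\{\kappa,\ \tau\log\frac{eT}{\tau}\Bigr\}
\]
for all $T\ge\tau$ (Theorem~\ref{thm:minimax}). The second entry of the minimum is the familiar cost of truncation. The new regime is the first, in which the error is $\|Z\|_\infty\tr Z/T$.
\end{enumerate}

The improvement costs memory. GPOMDP keeps one trace, whereas we keep $O(H\log T)$ traces, where $H=1/(1-\beta)$.

\section{The Estimation Problem}

The POMDP has states $1,\dots,n$, with $n\ge2$. In state $X_t$ it emits an observation $Y_t$ whose distribution depends only on $X_t$. The policy then selects control $U_t=u$ with probability $\mu_u(\theta,Y_t)$, where $\theta\in\R^K$, and the next state is drawn from a distribution depending on $X_t$ and $U_t$. The sets of observations and controls are finite. The states form a Markov chain with transition matrix $P=P(\theta)$, and state $i$ pays reward $r(i)$. We fix $\theta$ and make the assumptions of Baxter and Bartlett.

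\begin{assumption}\label{a1}
The matrix $P$ has a unique stationary distribution $\pi$.
\end{assumption}
\begin{assumption}\label{a2}
$|r(i)|\le R$ for every state $i$.
\end{assumption}
\begin{assumption}\label{a3}
The policy is differentiable at $\theta$, and $\|\nabla\mu_u(\theta,y)\|\le B\mu_u(\theta,y)$ for all $u,y$.
\end{assumption}

Here $\|\cdot\|$ is the Euclidean norm. The task is to estimate the gradient of $\eta=\pi'r$ from the observations, controls and rewards of $T$ consecutive steps of the policy. The starting state is arbitrary. The states, their number and the dynamics are unknown.

Let $\psi_t=\nabla\mu_{U_t}(\theta,Y_t)/\mu_{U_t}(\theta,Y_t)$, and let $\F_t$ be generated by $X_0,Y_0,U_0,\dots,X_t$. Summing over observations and controls gives, for every $v\in\R^n$,
\begin{equation}\label{eq:score}
\E[\psi_t\,v(X_{t+1})\mid\F_t]=(\nabla P\,v)(X_t).
\end{equation}
In particular $\E[\psi_t\mid\F_t]=0$, since $\nabla P\,\mathbf 1=0$ for the all-ones vector $\mathbf 1$.

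We write $\|\xi\|_p=(\E\|\xi\|^p)^{1/p}$ for a random vector $\xi$, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The constants $c,C$ are absolute, and $C_p$ depends only on $p$. Their values may change from line to line.

\section{The Gradient and the Two Time Scales of the Chain}

By Assumption~\ref{a1}, $1$ is a simple eigenvalue of $P$. Let $\lambda_2,\dots,\lambda_n$ be the other eigenvalues, with multiplicity. The \emph{deviation matrix} $Z=(I-P+\mathbf 1\pi')^{-1}-\mathbf 1\pi'$ satisfies
\[
(I-P)Z=Z(I-P)=I-\mathbf 1\pi',\qquad Z\mathbf 1=0,\qquad \pi'Z=0 .
\]
Differentiating $\pi'P=\pi'$ gives $\nabla\pi'(I-P)=\pi'\nabla P$, and hence the standard formula
\begin{equation}\label{eq:grad}
\nabla\eta=\pi'\nabla P\,Zr .
\end{equation}
Define
\[
\tau=\|Z\|_\infty,\qquad \kappa=\tr Z=\sum_{j=2}^n\frac1{1-\lambda_j}.
\]
The eigenvalues $1/(1-\lambda_j)$ of $Z$ have modulus at most $\tau$, so $\tau\ge1/2$ and $\kappa\le(n-1)\tau$. If the chain is within total variation distance $1/4$ of $\pi$ after $t_{\rm mix}$ steps from every state, then $Z=\sum_{t\ge0}(P^t-\mathbf 1\pi')$ and $\tau\le4t_{\rm mix}$. Unlike $t_{\rm mix}$, both $\tau$ and $\kappa$ are finite for periodic chains.

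The next lemma says that $\kappa$ controls the characteristic polynomial to the right of $1$. This is immediate when the eigenvalues are real. For complex eigenvalues we use a hitting-time argument.

\begin{lemma}\label{lem:det}
We have $\tau\le2\kappa$, and for every $s>0$,
\[
0<\prod_{j=2}^n\Bigl(1+\frac{s}{1-\lambda_j}\Bigr)\le e^{2s\kappa}.
\]
\end{lemma}

\begin{proof}
Let $Q=s((1+s)I-P)^{-1}=s\sum_{t\ge0}(1+s)^{-t-1}P^t$. Then $\pi'Q=\pi'$, and $(Q-\mathbf 1\pi')/s\to Z$ as $s\downarrow0$. With $S_i=\min\{t\ge0:X_t=i\}$, the strong Markov property gives
\begin{equation}\label{eq:hit}
Q_{ji}=Q_{ii}\,\E_j(1+s)^{-S_i},\qquad \pi_i=Q_{ii}\,\E_\pi(1+s)^{-S_i}.
\end{equation}
Letting $s\downarrow0$ shows that $Z_{ji}\le Z_{ii}$ and $Z_{ii}\ge0$. The rows of $Z$ sum to zero, so $\sum_i|Z_{ji}|=2\sum_i(Z_{ji})_+\le2\kappa$. This proves the first claim.

Next we show that
\begin{equation}\label{eq:diag}
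Q_{ii}\le\pi_i+2sZ_{ii}.
\end{equation}
If $\pi_i=0$, this holds because $Q_{ii}/s$ increases to $Z_{ii}$ as $s\downarrow0$. If $\pi_i>0$, letting $s\downarrow0$ in \eqref{eq:hit} gives $Z_{ii}=\pi_i\E_\pi S_i$. By stationarity, $\Pr_\pi(S_i=k)$ is nonincreasing in $k$. So $S_i$ is distributed as a uniform draw from $\{0,\dots,M\}$, for a random $M$ with $\E M=2\E_\pi S_i$. For each $m\ge0$,
\[
\sum_{k=0}^m(1+s)^{-k}=1+\frac{1-(1+s)^{-m}}{s}\ge1+\frac{m}{1+sm}\ge\frac{m+1}{1+sm}.
\]
Jensen's inequality gives $\E_\pi(1+s)^{-S_i}\ge1/(1+2s\E_\pi S_i)$, and \eqref{eq:diag} follows from \eqref{eq:hit}.

Summing \eqref{eq:diag} over $i$ gives $\sum_{j\ge2}(1+s-\lambda_j)^{-1}\le2\kappa$. The left side is the logarithmic derivative of the product in the lemma. That product equals $1$ at $s=0$, and it is positive because its real factors are positive and the others occur in conjugate pairs. Integrating in $s$ completes the proof.
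\end{proof}

\section{Representing the Gradient Exactly by a Filter}

Fix $\beta\in[1/2,1)$ and put $H=1/(1-\beta)$. Delaying the start of discounting by $k$ steps gives the approximate gradients
\[
F_k=\pi'\nabla P\sum_{i\ge0}\beta^{(i-k)_+}P^ir,\qquad k=0,1,\dots
\]
The first of these, $F_0$, is the limit $\nabla_\beta\eta$ of GPOMDP. A \emph{filter} is a real sequence $b=(b_k)_{k\ge0}$ with
\[
\sum_kb_k=1,\qquad |b|^2:=H\sum_k\beta^{-k}b_k^2<\infty .
\]
We write $b(\zeta)=\sum_kb_k\zeta^k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tail}
\sum_{k\ge m}|b_k|\le|b|\,\beta^{m/2},
\end{equation}
so a filter with $|b|=O(1)$ has effective length $O(H)$. The bias of the corresponding combination of the $F_k$ is controlled by the matrix $b(P)$.

\begin{proposition}\label{prop:bias}
For every filter $b$ and every $j\ge0$,
\[
\Bigl\|\sum_kb_kF_{j+k}-\nabla\eta\Bigr\|\le2BR\sqrt\tau\,\|b(P)-\mathbf 1\pi'\|_\infty .
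\]
\end{proposition}

\begin{proof}
Let $\tilde r=(1-\beta)\sum_{i\ge0}\beta^iP^{i+1}r$, so that $\|\tilde r\|_\infty\le R$. Telescoping gives
\[
(I-P)\sum_{i\ge0}\beta^{(i-k)_+}P^ir=r-P^k\tilde r .
\]
Multiplying by $\pi'\nabla P\,Z$ and using \eqref{eq:grad} gives $F_k=\nabla\eta-\pi'\nabla P\,ZP^k\tilde r$. Since $Z\mathbf 1=0$, the vector to be bounded is $-\pi'\nabla P\,h$, where $h=Zv$ and $v=(b(P)-\mathbf 1\pi')P^j\tilde r$. By \eqref{eq:score},
\[
\pi'\nabla P\,h=\E_\pi\bigl[\psi_0\,(h(X_1)-Ph(X_0))\bigr].
\]
Since $\|h-Ph\|_\infty\le2\|v\|_\infty$ and $\|h+Ph\|_\infty\le2\tau\|v\|_\infty$,
\[
\E_\pi(h(X_1)-Ph(X_0))^2=\sum_i\pi_i\bigl(h(i)^2-Ph(i)^2\bigr)\le4\tau\|v\|_\infty^2 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

A filter with $b(P)=\mathbf 1\pi'$ therefore has no bias. The Cayley--Hamilton theorem supplies one, but its coefficients can be enormous. The point of part (a) below is that there is one of bounded size as soon as $H$ is of order $\kappa$. Part (b) expresses ordinary mixing in the same terms.

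\begin{theorem}\label{thm:filter}
Let $P$ satisfy Assumption~\ref{a1}.
\begin{enumerate}
\item[(a)] There is a filter with $b(P)=\mathbf 1\pi'$ and $|b|\le e^{4\kappa/H}$.
\item[(b)] For each integer $d\ge1$ there is a filter with $\|b(P)-\mathbf 1\pi'\|_\infty\le2^{-d}$ and $|b|\le e^{4\tau d/H}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we take $b(\zeta)=g(\zeta)(1-\beta)/(1-\beta\zeta)$, where $g$ has real coefficients, is analytic near the disc $|\zeta|\le\beta^{-1/2}$, and has $g(1)=1$. Parseval's identity on the boundary circle gives
\[
|b|^2\le H(1-\beta)^2\sum_{k\ge0}\beta^k\cdot\max_{|\zeta|=\beta^{-1/2}}|g(\zeta)|^2=\max_{|\zeta|=\beta^{-1/2}}|g(\zeta)|^2 .
\]
Put $s=(1-\beta)/\beta\le2/H$.

(a) Take the rescaled Blaschke product
\[
g(\zeta)=\prod_{j=2}^n\frac{1-\beta\lambda_j}{1-\lambda_j}\cdot\frac{\zeta-\lambda_j}{1-\beta\bar\lambda_j\zeta}.
\]
It is analytic for $|\zeta|<1/\beta$. The spectrum is closed under conjugation, so $g$ has real coefficients and $g(1)=1$. On the circle $|\zeta|=\beta^{-1/2}$ we have $|1-\beta\bar\lambda_j\zeta|=\beta^{1/2}|\zeta-\lambda_j|$. Hence, by Lemma~\ref{lem:det},
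\[
|g(\zeta)|=\beta^{(n-1)/2}\prod_{j=2}^n\Bigl(1+\frac s{1-\lambda_j}\Bigr)\le e^{4\kappa/H}.
\]
Let $\chi(\zeta)=\prod_{j\ge2}(\zeta-\lambda_j)$. The Cayley--Hamilton theorem gives $\chi(P)P=\chi(P)$, so every row of $\chi(P)$ is a multiple of $\pi'$. The row sums equal $\chi(1)$, so $\chi(P)=\chi(1)\mathbf 1\pi'$. As $b$ is $\chi$ times a power series with absolutely summable coefficients, $b(P)=b(1)\mathbf 1\pi'=\mathbf 1\pi'$.

(b) Let $m=\lceil4\tau\rceil$, $g_1(\zeta)=(1+\zeta+\dots+\zeta^{m-1})/m$ and $g=g_1^d$. The matrix $g_1(P)-\mathbf 1\pi'=(I-P^m)Z/m$ has norm at most $1/2$, and $b(P)-\mathbf 1\pi'$ is its $d$th power times a stochastic matrix. On the circle, $|g|\le(1+s)^{(m-1)d/2}\le e^{4\tau d/H}$.
\end{proof}

\section{Estimating the Gradient with a Learned Filter}

The filter in Theorem~\ref{thm:filter}(a) depends on the eigenvalues of a chain we cannot see. It has an observable consequence, however: it makes $\sum_kb_kF_{j+k}$ constant in $j$. Algorithm~1 looks for a small filter that nearly does the same to estimates of the $F_k$.

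\medskip\hrule\medskip
\noindent\textbf{Algorithm 1: GPOMDP with a learned filter.}
\begin{enumerate}
\item \textbf{Given:} a discount factor $\beta\in[1/2,1)$, a penalty $\alpha>0$, and a path of length $T\ge H=1/(1-\beta)$.
\item Set $L=\lceil H\log(eT/H)\rceil$, and $z_0^k=0\in\R^K$ for $0\le k\le2L$.
\item For $t=0,\dots,T-1$, set
\[
z_{t+1}^0=\beta z_t^0+\psi_t,\qquad z_{t+1}^k=z_t^{k-1}+\psi_t\quad(1\le k\le2L).
\]
\item Set $\hat\eta=\frac1T\sum_{t=1}^Tr(X_t)$ and $\hat F_k=\frac1T\sum_{t=1}^T(r(X_t)-\hat\eta)\,z_t^k$.
\item Over filters $b$ supported on $\{0,\dots,L\}$ and vectors $\Delta\in\R^K$, find the minimizer $(\hat b,\Delta_T)$ of
\begin{equation}\label{eq:ridge}
\frac1H\sum_{j=0}^L\beta^j\Bigl\|\sum_{k=0}^Lb_k\hat F_{j+k}-\Delta\Bigr\|^2+\frac\alpha T\,|b|^2 .
\end{equation}
\item Return $\Delta_T$.
\end{enumerate}
\hrule\medskip

The vector $\hat F_0$ is the GPOMDP estimate with the average reward as baseline. Step~4 can be computed from running sums. The objective \eqref{eq:ridge} is a strictly convex quadratic, so step~5 amounts to solving one linear system. The total storage is $O(KL+L^2)$.

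\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold, and put $\kappa_T=\min\{\kappa,\ \tau(1+\log_+(T/\tau))\}$. For every starting state and all $\beta\in[1/2,1)$, $\alpha>0$, $T\ge H$ and $p\ge2$,
\begin{equation}\label{eq:main}
\|\Delta_T-\nabla\eta\|_p\le C_p\,e^{12\kappa_T/H}\,\frac{\alpha+B^2R^2\tau H}{\sqrt{\alpha T}} .
\end{equation}
In particular, for any fixed $\beta$ and $\alpha$ we have $\E\|\Delta_T-\nabla\eta\|^2=O(1/T)$, and for every $a<1/2$,
\[
\lim_{T\to\infty}T^a(\Delta_T-\nabla\eta)=0\quad\text{with probability }1 .
\]
\end{theorem}

The discount factor thus affects only the constant in the rate. If $H\ge\kappa$ and $\alpha=B^2R^2\tau H$, the mean squared error is at most $CB^2R^2\tau H/T$.

The proof rests on two lemmas. The first bounds the sampling error, and is proved in Appendix~\ref{app:noise}. Put $\sigma=BR\sqrt{\tau H/T}$.

\begin{lemma}\label{lem:noise}
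For every starting state, $T\ge H$, $k\ge0$ and $p\ge2$,
\[
\|\hat F_k-F_k\|_p\le C_p\,\sigma\,(1+\tau/H)(1+k/H)^2 .
\]
\end{lemma}

The second compares the learned filter with any other. It holds on every sample path, so the dependence of $\hat b$ on the data causes no difficulty. Put
\[
\epsilon=\sqrt{\alpha/T},\qquad \Xi^2=\frac1{H^2}\sum_{j,k=0}^L\beta^{j+k}\|\hat F_{j+k}-F_{j+k}\|^2 .
\]

\begin{lemma}\label{lem:oracle}
Let $b$ be a filter supported on $\{0,\dots,L\}$ such that $\|\sum_kb_kF_{j+k}-\nabla\eta\|\le\delta$ for $0\le j\le L$. Then
\[
\|\Delta_T-\nabla\eta\|\le\epsilon|b|^2+(|b|\,\Xi+\delta)^2/\epsilon .
\]
\end{lemma}

\begin{proof}
For a sequence $x$ of vectors, write $[x]^2=H^{-1}\sum_{j=0}^L\beta^j\|x_j\|^2$. For a filter $f$ supported on $\{0,\dots,L\}$, write $(f\star x)_j=\sum_kf_kx_{j+k}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Bigl\|\sum_kf_kx_k\Bigr\|\le|f|\,[x],\qquad [f\star(\hat F-F)]\le|f|\,\Xi .
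\end{equation}
So the value of \eqref{eq:ridge} at $(b,\nabla\eta)$ is at most $D^2:=(|b|\Xi+\delta)^2+\epsilon^2|b|^2$. With $\rho=[\hat b\star\hat F-\Delta_T]$, minimality gives $\rho^2+\epsilon^2|\hat b|^2\le D^2$.

Both filters sum to one, and $\sum_jb_j(\hat b\star F)_j=\sum_k\hat b_k(b\star F)_k$. Therefore
\[
\Delta_T-\nabla\eta=\sum_jb_j\bigl(\Delta_T-(\hat b\star F)_j\bigr)+\sum_k\hat b_k\bigl((b\star F)_k-\nabla\eta\bigr).
\]
By \eqref{eq:cs}, the norm of the right side is at most
\[
|b|(\rho+|\hat b|\Xi)+|\hat b|\delta=\frac{\epsilon|b|\cdot\rho+(|b|\Xi+\delta)\cdot\epsilon|\hat b|}{\epsilon}\le\frac{D^2}{\epsilon},
\]
where the last step is the Cauchy--Schwarz inequality in $\R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A=e^{4\kappa_T/H}$. Lemma~\ref{lem:det} gives $\tau\le2\kappa_T$, so $1+\tau/H\le\sqrt A$. If $\kappa_T=\kappa$, apply Theorem~\ref{thm:filter}(a). Otherwise apply part (b) with $d=1+\lfloor\log_+(T/\tau)\rfloor$. In either case we get a filter $b^\circ$ with
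\[
|b^\circ|\le A,\qquad\|b^\circ(P)-\mathbf 1\pi'\|_\infty\le\sqrt{\tau/T}.
\]

We now shorten this filter. Since $\beta^L\le H/(eT)$, \eqref{eq:tail} gives $\sum_{k>L}|b_k^\circ|\le A\sqrt{H/T}$. Let $f$ be the filter on $\{0,\dots,L\}$ with $f_k$ proportional to $\beta^k$. It has $|f|^2=1/(1-\beta^{L+1})\le2$. Define $b_k=b_k^\circ+f_k\sum_{l>L}b_l^\circ$ for $k\le L$, and $b_k=0$ for $k>L$. Then $b$ is a filter with $|b|\le3A$. By Proposition~\ref{prop:bias}, it satisfies the hypothesis of Lemma~\ref{lem:oracle} with
\[
\delta=2BR\sqrt\tau\bigl(\sqrt{\tau/T}+2A\sqrt{H/T}\bigr)\le6A\sigma .
\]
Minkowski's inequality and Lemma~\ref{lem:noise}, with exponent $2p$, give
\[
\|\Xi^2\|_p\le C_pA\sigma^2\,\frac1{H^2}\sum_{j,k\ge0}\beta^{j+k}\Bigl(1+\frac{j+k}H\Bigr)^4\le C_pA\sigma^2 .
\]
Lemma~\ref{lem:oracle} now yields $\|\Delta_T-\nabla\eta\|_p\le C_pA^3(\epsilon+\sigma^2/\epsilon)$, which is \eqref{eq:main}.

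As $\kappa_T\le\kappa$, this bound is $O(T^{-1/2})$ for each $p$. If $p(1/2-a)>1$, then $\sum_T\E\|T^a(\Delta_T-\nabla\eta)\|^p$ is finite, which gives the almost sure statement.
\end{proof}

\subsection{Bounded Storage}

If an upper bound on $n$ is known, the storage need not grow with $T$. Fix any $L\ge n-1$, and apply Lemma~\ref{lem:oracle} with the polynomial $b=\chi/\chi(1)$ and $\delta=0$. Both convergence rates in Theorem~\ref{thm:main} follow, though with a different constant.

\subsection{Other Observation and Control Spaces}

The proofs use only three properties of the likelihood ratios: the bound $\|\psi_t\|\le B$, the identity \eqref{eq:score}, and the fact that the law of $(\psi_t,X_{t+1})$ given $\F_t$ is a fixed function of $X_t$. Theorem~\ref{thm:main} therefore also holds in the settings of Theorems~4 and~6 of Baxter and Bartlett (2001), namely parameterized Markov chains and POMDPs with general observation and control spaces.

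\section{Lower Bounds}

All the examples in this section have one observation and two controls $u=\pm1$, with $\mu_u(\theta)\propto e^{u\theta}$ and $\theta=0$. The controls are then independent fair signs, and $\psi_t=U_t$.

\subsection{Fixed Filters}

Say that an estimator has \emph{fixed weights} if it has the form
\[
\sum_{t=0}^{T-1}\psi_t\Bigl(v_t+\sum_{s=1}^Tw_{ts}\,r(X_s)\Bigr),
\]
where $v_t$ and $w_{ts}$ may depend on $T$ but not on the path. This covers discounted and truncated traces, time-varying discount factors, constant and average-reward baselines, and all fixed linear combinations of such estimates.

\begin{proposition}\label{prop:fixed}
For all large $T$, every estimator with fixed weights has mean squared error at least $c(\log T)/T$ on some two-state POMDP with $B=R=1$ and $\tau,\kappa\le2$.
\end{proposition}

On the same class, Algorithm~1 with $\beta=1/2$ and $\alpha=1$ has mean squared error at most $C/T$.

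\begin{proof}
Let the states be $\pm1$, with $r(x)=x$, and put $w_k=\sum_tw_{t,t+k+1}$ for $k\ge0$. First suppose that each new state is an independent fair sign. Then $\nabla\eta=0$ and the variables $U_t$ and $U_tX_s$ are orthonormal. The mean squared error is therefore at least $\sum_{t,s}w_{ts}^2\ge\sum_kw_k^2/T$.

Next, for $\lambda\in[0,1/2]$, let $X_{t+1}=X_t$ with probability $\lambda$, and $X_{t+1}=U_t$ otherwise. Then $\tau=\kappa=1/(1-\lambda)$ and $\nabla\eta=1$. The bias is $(1-\lambda)g(\lambda)$, where $g(\zeta)=\sum_{k\ge0}(w_k-1)\zeta^k$.

We may assume that all these mean squared errors are at most $(\log T)/T$. Then $|w_k|\le\sqrt{\log T}$, so $|g|\le8\sqrt{\log T}$ on the disc $|\zeta|\le3/4$. Also $|g|\le2\sqrt{(\log T)/T}$ on $[0,1/2]$. Apply the two-constants theorem (the maximum principle for $\log|g|$) in this disc slit along $[0,1/2]$. It gives $|g|\le8T^{-\omega}\sqrt{\log T}$ on $|\zeta|=2/3$, for an absolute $\omega>0$. By Cauchy's estimate,
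\[
|w_k-1|\le8(3/2)^kT^{-\omega}\sqrt{\log T}\le1/2
\]
when $k\le\omega\log T$ and $T$ is large. The error on the first example is thus at least $\omega(\log T)/(4T)$.
\end{proof}

\subsection{Arbitrary Estimators}

The \emph{minimax error} of a class of problems is the infimum, over all estimators that see $T$ steps, of the worst mean squared error in the class.

\begin{theorem}\label{thm:minimax}
Let $\tau_0\ge96$, and consider problems satisfying Assumptions~\ref{a1}--\ref{a3} with $B=R=1$ and $\tau\le\tau_0$.
\begin{enumerate}
\item[(a)] Let $\kappa_0\ge\tau_0$ and $T\ge\tau_0$, and put $H_0=\min\{\kappa_0,\ \tau_0\log(eT/\tau_0)\}$. The minimax error over problems with $\kappa\le\kappa_0$ lies between $c\,\tau_0H_0/T$ and $C\,\tau_0H_0/T$.
\item[(b)] Let $n\ge16$ and $T\ge\tau_0^4$. The minimax error over problems with at most $n$ states lies between $c\,\tau_0^2\min\{n,\log T\}/T$ and $C\,\tau_0^2\min\{n,\log T\}/T$.
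\end{enumerate}
Algorithm~1 attains both upper bounds.
\end{theorem}

Since $\tau\le2\kappa$ always holds, the condition $\kappa_0\ge\tau_0$ costs at most a constant factor.

\begin{proof}
The function $x(1+\log_+(T/x))$ is nondecreasing, so $\kappa_T\le H_0$ throughout the class in (a). Also $2\le H_0\le T$. The upper bound in (a) is now \eqref{eq:main} with $H=H_0$ and $\alpha=\tau_0H_0$. For (b), take $\kappa_0=n\tau_0$. The lower bounds are proved in Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusion}

In a POMDP with finitely many states, the bias of the eligibility trace can be removed without giving up the parametric rate, provided the filter is learned from the path. The required filter length is set by Kemeny's constant. For long paths, the best possible worst-case error is of the order of the norm of the deviation matrix times its trace, divided by $T$.

Two questions remain open. We do not know whether the same error can be attained with $O(K)$ storage. Also, although the rate holds for all parameter values, our constant is optimal only when bounds on $\tau$ and $\kappa$ are available, and it grows exponentially in $\kappa/H$ when $H$ is too small. The exact cost of choosing $\beta$ and $\alpha$ from the data remains to be found.

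\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

We use the following consequence of Burkholder's (1988) inequality. For martingale differences $D_t$ in a Euclidean space and $p\ge2$,
\begin{equation}\label{eq:burk}
\Bigl\|\sum_tD_t\Bigr\|_p\le(p-1)\Bigl(\sum_t\|D_t\|_p^2\Bigr)^{1/2}.
\end{equation}
The next lemma is a blocked form of the usual Poisson-equation argument.

\begin{lemma}\label{lem:block}
Let $G_t$ be a fixed vector-valued function of the path segment $(X_t,Y_t,U_t,\dots,X_{t+m})$, with $\|G_0\|_p\le V$ from every starting state. Let $\ell=m+\lceil\tau\rceil$. Then, from every starting state,
\[
\Bigl\|\sum_{t=0}^{N-1}(G_t-\E_\pi G_0)\Bigr\|_p\le C_pV\sqrt{N\ell}.
\]
\end{lemma}

\begin{proof}
For $N\le\ell$ the triangle inequality suffices, so let $N>\ell$. Put $f(i)=\E_iG_0$ and $h=Zf$. Then $\|h(i)\|\le\tau V$ and $(I-P)h=f-\E_\pi G_0$. The variables
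\[
\xi_j=\sum_{t=j\ell}^{(j+1)\ell-1}(G_t-\E_\pi G_0)+h(X_{(j+1)\ell})-h(X_{j\ell})
\]
satisfy $\E[\xi_j\mid\F_{j\ell}]=0$ and $\|\xi_j\|_p\le4\ell V$, and $\xi_j$ is $\F_{(j+2)\ell}$-measurable. Apply \eqref{eq:burk} separately to the even and the odd indices $j<\lfloor N/\ell\rfloor$. This bounds the sum of these $\xi_j$ by $C_pV\sqrt{N\ell}$. The terms in $h$ telescope, and together with the incomplete last block they contribute at most $4\ell V\le4V\sqrt{N\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Write $\bar r_s=r(X_s)-\eta$. By Lemma~\ref{lem:block} with $m=0$, and since $\tau\ge1/2$, a sum of $N$ consecutive $\bar r_s$ has $p$-norm at most $C_pR\sqrt{N\tau}$. For $u\le v$ let
\[
\Gamma(u,v)=\sum_{u\le t<s\le v}\psi_t\bar r_s=\Bigl(\sum_{t=u}^{v-1}\psi_t\Bigr)\Bigl(\sum_{s=u+1}^v\bar r_s\Bigr)-\sum_{t=u}^{v-1}\psi_t\sum_{s=u+1}^t\bar r_s .
\]
Bound the product by H\"older's inequality and \eqref{eq:burk}. The last term is a sum of martingale differences, so \eqref{eq:burk} applies to it directly. We obtain
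\begin{equation}\label{eq:window}
\|\Gamma(u,v)\|_p\le C_pBR\,(v-u)\sqrt\tau .
\end{equation}

For summable weights $w=(w_i)_{i\ge0}$ define the error
\[
\mathcal E(w)=\frac1T\sum_{0\le t<s\le T}w_{s-t-1}\psi_t\bar r_s-\sum_{i\ge0}w_i\,\pi'\nabla P\,P^ir ,
\]
which is linear in $w$. Consider first the triangular weights $\Lambda^m_i=(m-i)_+$, with $m\ge1$. Counting the windows of length $m$ that contain a pair $t<s$, and using \eqref{eq:score}, gives
\[
T\,\mathcal E(\Lambda^m)=\sum_{u=1-m}^{T-1}\Gamma\bigl(\max\{u,0\},\min\{u+m,T\}\bigr)-T\,\E_\pi\Gamma(0,m).
\]
There are $N=(T-m+1)_+$ complete windows and at most $2m$ others, and $0\le T-N\le m$. Apply Lemma~\ref{lem:block} to the complete windows and \eqref{eq:window} to the remaining terms. Since $T\ge H$,
\[
\|\mathcal E(\Lambda^m)\|_p\le C_pBR\,m\sqrt\tau\Bigl(\sqrt{\frac{m+\tau}T}+\frac mT\Bigr)\le C_p\,\sigma\,m\Bigl(1+\frac mH\Bigr)\Bigl(1+\frac\tau H\Bigr).
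\]

Now let $w_i=\beta^{(i-k)_+}$. Summing geometric series shows that
\[
w=-\frac1H\Lambda^k+\frac1{H^2}\sum_{l\ge1}\beta^{l-1}\Lambda^{k+l},
\]
where $\Lambda^0=0$. Hence $\|\mathcal E(w)\|_p\le C_p\sigma(1+\tau/H)(1+k/H)^2$.

It remains to account for the baseline. Unrolling step~3 of the algorithm gives $z_s^k=\sum_{t<s}w_{s-t-1}\psi_t$, so
\[
\hat F_k-F_k=\mathcal E(w)-(\hat\eta-\eta)\bar z,\qquad\bar z=\frac1T\sum_{s=1}^Tz_s^k .
\]
The vector $\bar z$ is a combination of $\psi_0,\dots,\psi_{T-1}$ with deterministic coefficients in $[0,(k+H)/T]$. Thus $\|\bar z\|_{2p}\le C_pB(k+H)/\sqrt T$ by \eqref{eq:burk}. Also $\|\hat\eta-\eta\|_{2p}\le C_pR\sqrt{\tau/T}$. The product of these bounds is at most $C_p\sigma(1+k/H)$.
\end{proof}

\section{Proof of the Lower Bounds in Theorem~\ref{thm:minimax}}\label{app:lower}

We use Le Cam's two-point method with a hidden counter, as Hu and Wager (2023) did for off-policy evaluation. Here the counter is used to shape the response to a control into a sum of discrete Laguerre functions, a standard basis in system identification (Wahlberg, 1991). Notation introduced in this appendix is local to it.

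\paragraph{The POMDP.}
Fix $0<q\le1/4$ and integers $d\ge1$ and $2\le M\le q^{-1/2}$ such that
\begin{equation}\label{eq:size}
M^4q^3T\ge625^{d-1}.
\end{equation}
Let $c_0,\dots,c_{d-1}$ be numbers, chosen below, with $a:=\max_j|c_j|\le1/2$, and let $c_d=0$. Put $\omega(w)=-\cos(\pi(w+\frac12)/M)$.

The state consists of a position $W\in\{0,\dots,M-1\}$, a stored sign $D$, its age $A\in\{0,\dots,d\}$, and a sign $V$, which is the reward. There are $4M(d+1)$ states, and we start at $(W,D,A,V)=(0,1,d,1)$. Write $\phi_t=D_tc_{A_t}$. Given the state and control at time $t$, three updates are made independently.
\begin{itemize}
\item The position moves to $W_t+U_t$ if this is in range, and otherwise stays.
\item With probability $q$ there is a \emph{reset}: the age becomes $0$, and $D$ is redrawn with mean $\omega(W_t)$. With probability $q$ the age instead becomes $\min\{A_t+1,d\}$. Otherwise $D$ and $A$ are unchanged.
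\item With probability $q$ the reward $V$ is redrawn with mean $\phi_t$. Otherwise it is unchanged.
\end{itemize}

\paragraph{The time scales.}
Run two copies from different states with the same controls and the same randomness. Their positions stay ordered, and agree by the time the lower one reaches $M-1$. This takes at most $M(M-1)$ steps on average. The next reset makes $(D,A)$ agree, and the next redraw of $V$ after that completes the coupling. The mean coupling time is at most $M^2+2/q\le3/q$. So Assumption~\ref{a1} holds, and $\tau\le6/q$.

The transition matrix $P_W$ of the position has eigenvalues $\nu_l=\cos(\pi l/M)$ for $0\le l<M$, and $P_W\omega=\nu_1\omega$. Let $E_1$ be the space of functions of $W$, and $E_2$ the space of functions of $(W,D,A)$. Both are invariant under $P$. On $E_2/E_1$ resets contribute nothing, so $P$ acts as $P_W\otimes((1-2q)I+qN)$, where the ageing operator $N$ has eigenvalues in $\{0,1\}$. For $f\in E_2$, we have $P(Vf)=(1-q)V\,Pf$ modulo $E_2$.

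The spectrum of $P$ therefore consists of $4(d+1)$ groups $\{x\nu_l:0\le l<M\}$. One group has $x=1$, and the others have $0\le x\le1-q$. For $l\ge1$ we have $1-x\nu_l\ge\min\{1,1-\nu_l\}\ge l^2/M^2$. So each group contributes at most $1/q+2M^2\le3/q$ to $\kappa$, and
\[
\kappa\le24d/q .
\]

\paragraph{The gradient.}
Let $U$ be the whole control sequence, which determines the positions, and let $\gamma=1-2q$. Conditioning on the last reset gives
\[
\E[\phi_t\mid U]=\sum_{k=0}^{t-1}f_k\,\omega(W_{t-1-k}),\qquad f_k=q\sum_{j<d}c_j\binom kjq^j\gamma^{k-j}.
\]
The generating function of the $f_k$ is $f(\zeta)=\frac q{1-\gamma\zeta}\sum_jc_jy^j$, where $y=q\zeta/(1-\gamma\zeta)$. Define the $c_j$ by the polynomial identity
\[
\sum_{j<d}c_jy^j=\delta\sum_{l<d}\bigl(2(1+\gamma)y-\gamma\bigr)^l,\qquad\delta=\frac1{4Mq\sqrt{dT}} .
\]
Then $a\le5^d\delta/4$. Since $M^2q\le1$, condition \eqref{eq:size} gives $a^2\le25/256$, so $a\le1/2$ as required. With this choice,
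\[
f(\zeta)=\delta q\sum_{l<d}\frac1{1-\gamma\zeta}\Bigl(\frac{\zeta-\gamma}{1-\gamma\zeta}\Bigr)^l .
\]
The summands are orthogonal on the unit circle, each with squared norm $1/(1-\gamma^2)$. Hence
\begin{equation}\label{eq:laguerre}
\sum_kf_k=\frac{\delta d}2,\qquad\sum_kf_k^2\le\frac{\delta^2dq}2 .
\end{equation}

For general $\theta$, the stationary law of the position is proportional to $e^{2\theta w}$, and $\eta(\theta)=f(1)\,\E_\theta\,\omega(W)$. With $x=w-(M-1)/2$ we have $x\,\omega(w)=x\sin(\pi x/M)\ge2x^2/M$. So at $\theta=0$,
\begin{equation}\label{eq:gap}
\nabla\eta=\delta d\,\Cov(W,\omega(W))\ge\delta d\,\frac{M^2-1}{6M}\ge\frac{\delta dM}8=\frac1{32q}\sqrt{\frac dT}.
\end{equation}
We compare this POMDP with the \emph{null} POMDP, in which every $c_j$ is zero and so $\nabla\eta=0$. The bounds on $\tau$ and $\kappa$ hold for both.

\paragraph{The information in the path.}
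The data are the controls, which have the same law in both problems, and the rewards. Let $\G_t$ be generated by $U$ and $V_0,\dots,V_t$, and let $I_t$ be the indicator of $V_{t+1}\ne V_t$. In the null problem $\Pr(I_t=1\mid\G_t)=q/2$. In the other problem, to which all expectations below refer, this probability is $q(1-V_tm_t)/2$ with $m_t=\E[\phi_t\mid\G_t]$. The chain rule for relative entropy, with each term bounded by the $\chi^2$ divergence, gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\le q\sum_{t<T}\E m_t^2 .
\end{equation}

To bound $\E m_t^2$, consider the martingale $m_{t,s}=\E[\phi_t\mid\G_s]$ for $0\le s\le t$. It starts at $\E[\phi_t\mid U]$. Since $\omega$ is an eigenfunction bounded by one, $|\E\,\omega(W_i)\omega(W_j)|\le\nu_1^{|i-j|}$. Using $0\le\nu_1\le1-2/M^2$ and \eqref{eq:laguerre},
\[
\E m_{t,0}^2\le\frac2{1-\nu_1}\sum_kf_k^2\le\frac{M^2\delta^2dq}2=\frac1{32qT}.
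\]
Passing from $\G_s$ to $\G_{s+1}$ reveals only the binary variable $I_s$, so
\[
\E\bigl[(m_{t,s+1}-m_{t,s})^2\mid\G_s\bigr]=\frac{\Cov(\phi_t,I_s\mid\G_s)^2}{\Var(I_s\mid\G_s)} .
\]
The denominator is at least $q/8$, because $a\le1/2$. Given $U$ and the states up to time $s$, the variables $\phi_t$ and $I_s$ are independent. The conditional mean of $I_s$ is $q(1-V_s\phi_s)/2$. The conditional mean of $\phi_t$ is a function of $U$, coming from paths with a reset between times $s$ and $t$, plus a term of magnitude at most $a(1-q)^{t-s}$. Hence
\[
|\Cov(\phi_t,I_s\mid\G_s)|\le\tfrac12\,qa^2(1-q)^{t-s}.
\]
The increments therefore have total variance at most $\sum_{k\ge1}2qa^4(1-q)^{2k}\le2a^4$. Substituting in \eqref{eq:kl} and using \eqref{eq:size},
\[
\mathrm{KL}\le\frac1{32}+2qTa^4\le\frac1{32}+\frac{2\cdot625^d}{256^2M^4q^3T}<\frac18 .
\]

By Pinsker's inequality, the two laws of the data are within $1/4$ in total variation. So in at least one of the two problems, any given estimator errs by at least half the difference of the gradients with probability at least $3/8$. By \eqref{eq:gap}, its mean squared error there is at least $c\,d/(q^2T)$.

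\paragraph{The parameters.}
Take $q=24/\tau_0$, so that $\tau\le\tau_0$, $\kappa\le d\tau_0$, and the lower bound becomes $c\,d\tau_0^2/T$. For part (a), take
\[
M=\lfloor q^{-1/2}\rfloor,\qquad d=\bigl\lfloor\min\{\kappa_0/\tau_0,\ 1+\log_{625}(T/\tau_0)\}\bigr\rfloor .
\]
Then $M^4q^3T\ge qT/16\ge T/\tau_0$, which gives \eqref{eq:size}. Also $\kappa\le\kappa_0$ and $d\ge cH_0/\tau_0$. For part (b), take
\[
M=2,\qquad d=\bigl\lfloor\min\{n/8-1,\ 1+\tfrac14\log_{625}T\}\bigr\rfloor .
\]
Then $M^4q^3T\ge T/\tau_0^3\ge T^{1/4}$, which gives \eqref{eq:size}. There are $8(d+1)\le n$ states, and $d\ge c\min\{n,\log T\}$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aberdeen, D. (2004). Filtered reinforcement learning. \emph{European Conference on Machine Learning}.

Azizzadenesheli, K., Lazaric, A., \& Anandkumar, A. (2016). Reinforcement learning of POMDPs using spectral methods. \emph{Conference on Learning Theory}.

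Bartlett, P. L., \& Baxter, J. (2002). Estimation and approximation bounds for gradient-based reinforcement learning. \emph{Journal of Computer and System Sciences}, 64.

Baxter, J., \& Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. \emph{Journal of Artificial Intelligence Research}, 15, 319--350. arXiv:1106.0665.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque}, 157--158.

Cabay, S., \& Jackson, L. W. (1976). A polynomial extrapolation method for finding limits and antilimits of vector sequences. \emph{SIAM Journal on Numerical Analysis}, 13.

Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. \emph{Communications of the ACM}, 33.

Greensmith, E., Bartlett, P. L., \& Baxter, J. (2004). Variance reduction techniques for gradient estimates in reinforcement learning. \emph{Journal of Machine Learning Research}, 5, 1471--1530.

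Hu, Y., \& Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51. arXiv:2110.12343.

Johari, R., Peng, T., \& Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308, revised 2026.

Juditsky, A., \& Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Applied and Computational Harmonic Analysis}, 27.

Kemeny, J. G., \& Snell, J. L. (1960). \emph{Finite Markov Chains}. Van Nostrand.

Kimura, H., Yamamura, M., \& Kobayashi, S. (1995). Reinforcement learning by stochastic hill climbing on discounted reward. \emph{International Conference on Machine Learning}.

Marbach, P., \& Tsitsiklis, J. N. (2001). Simulation-based optimization of Markov reward processes. \emph{IEEE Transactions on Automatic Control}, 46.

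Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, revised 2026.

Pavliotis, G., Spacek, R., Stoltz, G., \& Vaes, U. (2024). Neural network approaches for variance reduction in fluctuation formulas. arXiv:2410.00278.

Scieur, D., d'Aspremont, A., \& Bach, F. (2016). Regularized nonlinear acceleration. \emph{Advances in Neural Information Processing Systems}.

Wahlberg, B. (1991). System identification using Laguerre models. \emph{IEEE Transactions on Automatic Control}, 36.

Wang, J., \& Rhee, C.-H. (2026). Unbiased derivative estimation for stationary mean of parameterized Markov chains. arXiv:2606.11487.

Weaver, L., \& Tao, N. (2001). The optimal reward baseline for gradient-based reinforcement learning. \emph{Uncertainty in Artificial Intelligence}. arXiv:1301.2315.

Zhang, Y., \& Ross, K. W. (2021). On-policy deep reinforcement learning for the average-reward criterion. \emph{International Conference on Machine Learning}. arXiv:2106.07329.

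\endgroup
\end{document}
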